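# Hardness of the existence and initial approximation problems for least squares fitting of a sum of normal functions

Claude

*Autonomous unpublished manuscript*

**MSC:** 65D10, 62J02, 68Q17, 90C26

**Keywords:** Nonlinear least squares data fitting; Sum of normal functions; Existence problem; Initial approximation; Computational complexity

**Abstract.** A sum of $I$ normal functions with nonnegative weights is fitted by least squares to data at the nodes $1,\dots,m$, where $I$ is part of the input. Deciding whether the least squares estimate exists is proved to be $\mathrm P^{\mathrm{NP}}$-hard, hence both NP-hard and coNP-hard, even if every datum is 0 or 1. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method finds the smallest location parameter of an estimate to within $(\frac12-\epsilon)m$ for a fixed $\epsilon>0$, even if an estimate is known to exist with all locations in $[1,m]$. The constant $\frac12$ is optimal. Both results also hold for positive data with the two values 1 and $m$.

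## 1. Introduction

The grain-size curve of a sediment often has several peaks. These are attributed to different modes of transport, and are separated by fitting one component to each [1,2]. When the components are lognormal and $x$ is the logarithm of the size, the fitting function is

$$f(x)=\sum_{i=1}^{I}\frac{c_i}{\sqrt{2\pi}\,\delta_i}\exp\left[-\frac{(x-a_i)^2}{2\delta_i^2}\right].\tag{1.1}$$

Chen, Lv and Qiao [2] estimated its parameters by least squares (LS), using gradient descent. They singled out two tasks that precede the iteration:

(1) to decide whether a least squares estimate (LSE) exists;

(2) to find a good initial approximation to it.

For the first they gave a sufficient condition, and for the second they used linearization. It is natural to ask whether their condition can be improved to a checkable necessary and sufficient one, and whether some initial approximation can be given a guarantee.

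Necessary and sufficient conditions are known for several models with few parameters. Jukić and Scitovski [3] obtained them for a single Gaussian type curve, Jukić [4] for an exponential function, and Marković and Jukić [5] for the Bass model. In [6] Jukić gave a general criterion based on the behaviour of the objective at the boundary of its domain.

On the negative side, Ahmadi and Zhang [7] proved that it is strongly NP-hard to decide whether a quartic polynomial attains its infimum. This is the closest earlier result, but there the objective can be designed freely. Tosh and Dasgupta [8] proved that maximum likelihood estimation of spherical Gaussian mixtures is NP-hard when the dimension grows. In one dimension, Moitra and Valiant [9] gave an exponential lower bound on the number of samples needed to learn a mixture. We know of no earlier computational lower bound for tasks (1) and (2) for the model (1.1).

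In this paper we show that both tasks are hard when $I$ is part of the input, already for two-valued data at equally spaced nodes. In Section 2 the LS problem is stated. In Section 3 we prove the lower bound for the existence problem (Theorem 3.1). The proof uses a theorem of Krentel [10] and the one-bit quantization scheme of Güntürk [11]. In Section 4 the same construction gives a sharp lower bound for the initial approximation (Theorem 4.1). Section 5 contains the conclusions.

## 2. The least squares problem

Given data $(x_j,y_j)$, $j=1,\dots,m$, and a number $I\le m$, an LSE is a global minimizer of

$$F=\sum_{j=1}^m\,[y_j-f(x_j)]^2,\qquad a_i\in\mathbb R,\quad \delta_i>0,\quad c_i\ge0 .$$

The sum of the weights $c_i$ is not prescribed. Requiring $c_i>0$ would not affect our theorems, because no component vanishes in the solutions below. The problem is invariant under positive rescaling of the nodes or of the data.

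We identify a function with its vector of values at the nodes. Let $\mathcal G\subset\mathbb R^m$ be the closure of the set of single weighted normal functions.

**Lemma 2.1.** *Every $g\in\mathcal G$ is nonnegative and unimodal. If $g$ is positive at three nodes, then $\log g$ is a concave polynomial of degree at most two. The error of a sum of $I$ elements of $\mathcal G$ attains its minimum, and this minimum equals $\inf F$.*

**Proof.** Nonnegativity and unimodality pass to limits. Quadratics that converge at three nodes have convergent coefficients, which gives the second claim. A bounded sum of nonnegative vectors has bounded summands, so the sublevel sets of the error in $\mathcal G^I$ are compact. The last claim follows by density. □

We call a minimizer in $\mathcal G^I$ an *extended solution*. An LSE exists exactly when some extended solution consists of weighted normal functions.

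The following routine observation shows that a lower bound must allow $I$ to grow.

**Proposition 2.2.** *For fixed $I$, nodes $1,\dots,m$ and rational data, existence of the LSE can be decided in polynomial time.*

**Proof.** A component has the values $AB^jC^{j^2}$, where $A\ge0$, $B>0$ and $0<C<1$ are arbitrary. Thus $F$ is a polynomial of degree $O(m^2)$ in $3I$ variables. Existence is a first-order sentence over the reals in $6I$ variables. With a fixed number of variables, such sentences are decidable in time polynomial in their degree and length [12]. □

## 3. The existence problem

The class $\mathrm P^{\mathrm{NP}}$ consists of the problems solvable in polynomial time with an NP oracle. It contains NP and coNP and is closed under complement.

**Theorem 3.1.** *Given $I$ and data $y\in\{0,1\}^m$ at the nodes $1,\dots,m$, it is $\mathrm P^{\mathrm{NP}}$-hard, under polynomial-time many-one reductions, to decide whether the LSE exists. The same holds for $y\in\{1,m\}^m$.*

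*In particular, unless $\mathrm{NP}=\mathrm{coNP}$, neither existence nor nonexistence has polynomial-size certificates that can be checked in polynomial time.*

We shall construct data with $I+1$ peaks. All but two of them form a chain, and each peak of the chain receives one component. The error is nearly flat in the widths of these components. Their small overlaps therefore determine the widths, which are made to solve a subset sum problem. The answer decides which of the two remaining peaks receives the last component. At one of them the best fit is a normal function, and at the other it is an exponential.

### 3.1. A discrete problem

**Lemma 3.2.** *Let positive integers $w_0,\dots,w_n$ and an integer $T$ be given. Suppose that all $\sigma\in\{\pm1\}^{n+1}$ minimizing $|\sum_k\sigma_kw_k-T|$ have the same value $\sigma_0=\sigma^*$. It is $\mathrm P^{\mathrm{NP}}$-hard to determine $\sigma^*$.*

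**Proof.** By [10], it is $\mathrm P^{\mathrm{NP}}$-complete to decide whether a Boolean formula is satisfiable with a lexicographically largest satisfying assignment that ends in 1. We may assume satisfiability. Indeed, add a leading variable, requiring the old formula when it is 1 and the zero assignment when it is 0.

Let the formula have $p$ variables. The standard reductions through 3-SAT to subset sum [13, Chapter 34] give positive integers $v_i$ and $S$ with the following property. The first $p$ coordinates of the 0–1 solutions of $\sum v_i\zeta_i=S$ are exactly the satisfying assignments. Put

$$w_i=2^{p+2}v_i+2^{p-i}\ \ (1\le i\le p),\qquad w_i=2^{p+2}v_i\ \ (i>p),\qquad T'=2^{p+2}S+2^p .$$

Then $|\sum w_i\zeta_i-T'|$ equals $2^p-\sum_{i\le p}2^{p-i}\zeta_i$ at a solution, and is at least $3\cdot2^p$ elsewhere. So every minimizer extends the largest satisfying assignment. Set $\sigma_i=2\zeta_i-1$ and $T=2T'-\sum w_i$, and renumber so that item $p$ has index 0. □

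Fix such an instance, with $n\ge1$, and put $d=\min_\sigma|\sum\sigma_kw_k-T|$. Let $N$ be the length of the instance, increased if necessary to exceed a large absolute constant. Put

$$D=N^5,\qquad Q=e^{D^2},\qquad \omega=Q^{-0.01}.$$

All asymptotic notation refers to $N\to\infty$ and is uniform in the instance and in all indices. The letter $C$ denotes positive absolute constants. Both $2^{O(N)}$ and $D^{O(1)}$ are $Q^{o(1)}$.

We introduce $3n+1$ *chain sites* $P_0,\dots,P_n$, $A_1,\dots,A_n$, $B_1,\dots,B_n$, with a real variable $t_i$ for each. Following the familiar encoding of subset sum by partial sums (see, e.g., [14]), put

$$\begin{aligned}H(t)={}&\sum_{k=1}^n\left[(t_{P_{k-1}}+t_{A_k}+t_{B_k})^2+(t_{B_k}+t_{P_k})^2+(t_{A_k}^2-w_k^2)^2\right]\\&+(t_{P_0}^2-w_0^2)^2+\omega\,(t_{P_n}-T)^2 .\end{aligned}$$

Call the pairs $P_{k-1}A_k$, $P_{k-1}B_k$, $A_kB_k$ and $B_kP_k$ *edges*. Then

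$$H(t)=H(0)+\sum_i p_i(t_i)+2\sum_{\text{edges }ij}t_it_j.\tag{3.1}$$

Each polynomial $p_i$ has terms of degrees 1, 2 and 4 only. Its coefficients are bounded by $Q^{o(1)}$, and its quartic coefficient is 0 or 1.

**Lemma 3.3.** *We have $1+|t|^2\le Q^{o(1)}(1+H(t))$, and $H$ has a minimum $H_{\min}\le\omega d^2$. If $H(t)\le\omega(d^2+\frac12)$, then $t_{P_0}=\sigma^*w_0+o(1)$.*

**Proof.** For a sign vector $\sigma$, define $t^\sigma$ by

$$t^\sigma_{A_k}=\sigma_kw_k,\qquad t^\sigma_{P_k}=\sum_{l\le k}\sigma_lw_l,\qquad t^\sigma_{B_k}=-t^\sigma_{P_k}.$$

Then $H(t^\sigma)=\omega(\sum\sigma_kw_k-T)^2$.

Given $t$, let $\sigma$ list the signs of $t_{P_0},t_{A_1},\dots,t_{A_n}$. Every squared expression in $H$, except the last, is at most $\sqrt{H(t)}$ in modulus. Also $\big||x|-w\big|\le|x^2-w^2|$ for $w\ge1$. Hence

$$|t-t^\sigma|\le CN^2\sqrt{H(t)}.$$

The first two claims follow. If $H(t)\le\omega(d^2+\frac12)$, then $|t-t^\sigma|\le Q^{-0.005+o(1)}$, and so

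$$\Big(\sum\sigma_kw_k-T\Big)^2\le d^2+\tfrac12+o(1).$$

The left side is an integer. Thus $\sigma$ is optimal and $\sigma_0=\sigma^*$. □

### 3.2. A peak with a flat optimum

The functions

$$G_{\alpha,s}(z)=(\pi e^{2s})^{-1/4}\exp\left[-\frac{(z-\alpha)^2}{2e^{2s}}\right]$$

satisfy

$$\int_{\mathbb R}G_{\alpha,s}G_{\alpha',s'}=\cosh(s-s')^{-1/2}\exp\left[-\frac{(\alpha-\alpha')^2}{2(e^{2s}+e^{2s'})}\right].\tag{3.2}$$

Let $s_*>0$ satisfy $\cosh s_*=\sqrt7$, and put

$$\varphi=\tfrac29G_{0,0}+\tfrac7{18}\,7^{1/4}\,(G_{0,s_*}+G_{0,-s_*}),\qquad V(\alpha,s)=\int_{\mathbb R}\varphi\,G_{\alpha,s}.$$

**Lemma 3.4.** *We have $\max\varphi<\frac32$ and $\int\varphi^2<\frac32$. Moreover $V\le1$, with equality only at $(0,0)$. Near that point,*

$$C^{-1}(\alpha^2+s^6)\le1-V(\alpha,s)\le C(\alpha^2+s^6).$$

**Proof.** Direct evaluation gives $\max\varphi=\varphi(0)<1.46$ and

$$\int\varphi^2=\tfrac{32}{81}+\tfrac{49}{162}\left(\sqrt7+\sqrt{7/13}\right)<1.42 .$$

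Put $v=\tanh s$. Let $\gamma_k$ be the coefficient of $v^{2k}$ in $(1-v)^{-1/2}$. Since $\tanh^2s_*=6/7$, formula (3.2) and the addition formula for $\cosh$ give

$$V(0,s)=(1-v^2)^{1/4}\Big[1+\sum_{k\ge1}\gamma_k\,\tfrac79\big(\tfrac67\big)^kv^{2k}\Big].$$

The binomial series gives

$$(1-v^2)^{-1/4}=1+\sum_{k\ge1}\gamma_kR_kv^{2k},\qquad R_k=\prod_{l=0}^{k-1}\frac{4l+2}{4l+3}.$$

We have $R_k=\frac79(\frac67)^k$ for $k=1,2$. For $k\ge3$ the left side is larger, because all further factors exceed $6/7$. Hence $1-V(0,s)$ is positive for $s\ne0$ and vanishes to order exactly six at 0.

Finally, by (3.2), $V(0,s)-V(\alpha,s)$ is positive for $\alpha\ne0$ and is comparable to $\alpha^2$ near the origin. □

### 3.3. Construction of the data

Put

$$L=D^4,\qquad h=D^{-20},\qquad m=L/h,\qquad \mu=D^{-3},\qquad \beta=\tfrac45 .$$

We use the rescaled nodes $x_j=jh$ and the inner product $\langle u,v\rangle=h\sum_ju(x_j)v(x_j)$. From now on $F=\|y-f\|^2$.

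Add two sites $X$ and $Y$ to the chain sites. With $\xi_*=L-D^3$, assign centres, widths and amplitudes as follows.

| Site $i$ | $\xi_i$ | $\tau_i^2$ | $\beta_i$ |
|---|---|---|---|
| $P_k$ | $\xi_*+40kD$ | $799/4$ | $1$ |
| $A_k$ | $\xi_*+(40k-21)D$ | $1/4$ | $1$ |
| $B_k$ | $\xi_*+(40k-20)D$ | $1/4$ | $1$ |
| $X$ | $\xi_*-23D$ | $1/4$ | $\beta$ |
| $Y$, normal version | $D^3$ | $1/4$ | $\beta$ |
| $Y$, exponential version | $0$ | $1$ | $\beta$ |

The exponential version of $Y$ serves for Theorem 3.1, and the normal version for Theorem 4.1. All lemmas below hold for both.

Put $z_i=(x-\xi_i)/\tau_i$. For $\theta=(\kappa,\alpha,s)$ with $|\theta|\le\frac12$, let

$$g_i(\theta)=\beta_i(1+\kappa)\,\tau_i^{-1/2}G_{\alpha,s}(z_i).$$

At the exponential site we use instead

$$g_Y(\theta)=\frac{\beta(1+\kappa)}{\|e^{-x}\|}\,e^{-(1+\alpha)x-sx^2},\qquad s\ge0 .$$

This is a normal function only when $s>0$. Write $g_i=g_i(0)$. The *peak* at site $i$ is $\varphi_i=\tau_i^{-1/2}\varphi(z_i)$ for a chain site, and $\varphi_i=g_i$ for $i=X,Y$. Put $y^\circ=\sum_i\varphi_i$.

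We shall use two elementary estimates throughout.

* At sites other than the exponential one, inner products among the $\varphi_i$ and $g_i(\theta)$ equal the integrals over $\mathbb R$ up to $O(Q^{-10})$. This follows from Poisson summation, since the widths are bounded above and below and the centres are at least $D^3/2$ from the endpoints.
* Such functions at two different sites, also when multiplied by bounded powers of their own $z_i$, have inner product $O(e^{-D^2/C})$. If one of the sites is $Y$, it is $O(Q^{-10})$.

**Overlaps.** For distinct sites $i,j$ other than $Y$, put

$$K_{ij}(\theta_i,\theta_j)=\int_{\mathbb R}g_i(\theta_i)g_j(\theta_j),\qquad \chi_{ij}=\min\left\{2,\ \frac{(\xi_i-\xi_j)^2}{2D^2(\tau_i^2+\tau_j^2)}\right\}.$$

The exponents have the following values.

| Pair | $P_{k-1}A_k$ | other edges | $A_kP_k$ | $P_0X$ | all others |
|---|---|---|---|---|---|
| $\chi_{ij}$ | $0.9025$ | $1$ | $1.1025$ | $1.3225$ | $2$ |

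By (3.2), for $\theta_i,\theta_j=o(1)$,

$$\text{all derivatives of }K_{ij}\text{ of order at most 3 are bounded by }Q^{-\chi_{ij}+o(1)}.\tag{3.3}$$

For an edge let $J_{ij}=\partial_{s_i}\partial_{s_j}K_{ij}(0,0)$. Here $\partial_{s_i}\log K_{ij}$ and $\partial_{s_j}\log K_{ij}$ are positive and of order $D^2$, while $\partial_{s_i}\partial_{s_j}\log K_{ij}=O(D^2)$. Hence $J_{ij}=Q^{-\chi_{ij}+o(1)}>0$.

Only three values $J_{PA},J_{PB},J_{AB}$ occur, since $B_k$ is midway between $P_{k-1}$ and $P_k$. Put $E=Q^{-1.7}$, and define positive numbers $\varepsilon_P,\varepsilon_A,\varepsilon_B$ by

$$J_{PA}\varepsilon_P\varepsilon_A=J_{PB}\varepsilon_P\varepsilon_B=J_{AB}\varepsilon_A\varepsilon_B=E.\tag{3.4}$$

Then

$$\varepsilon_P,\ \varepsilon_A=Q^{-0.39875+o(1)},\qquad \varepsilon_B=Q^{-0.30125+o(1)}.\tag{3.5}$$

In the same way,

$$\nu:=2\varepsilon_PE^{-1}\,\partial_{s_{P_0}}K_{P_0X}(0,0)=Q^{-0.02125+o(1)}>0.\tag{3.6}$$

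For a chain site $i$, let $\varepsilon_i$ be the number belonging to its letter, and put $q_i(s)=E\,p_i(s/\varepsilon_i)$. The linear, quadratic and quartic coefficients of $q_i$ are bounded respectively by

$$Q^{-1.30125+o(1)},\qquad Q^{-0.9025+o(1)},\qquad Q^{-0.105+o(1)}.\tag{3.7}$$

The quartic coefficient is nonnegative.

**Moments.** Put $f_0=\sum_{\text{chain}}g_i$. For data $y$, define

$$\rho_i=\begin{cases}y-f_0-(\varphi_i-g_i),& i\text{ in the chain},\\ y-f_0-g_i,& i=X,Y,\end{cases}\qquad \Lambda_i(\theta)=-2\langle\rho_i,g_i(\theta)\rangle .$$

Let $\psi_{ik}=z_i^kg_i$ for $0\le k\le10$. We choose target values $M_{ik}$ for the moments $\langle\rho_i,\psi_{ik}\rangle$.

At a chain site, $\partial_s^lg_i(0)$ is $g_i$ times an even monic polynomial in $z_i$ of degree $2l$. So there are unique values of the six even moments for which the Taylor polynomial of degree five of $\Lambda_i(0,0,s)$ is $q_i(s)$. We take these as targets, and take the odd targets to be zero. By (3.7), $M_{ik}=O(Q^{-0.1})$.

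At $X$ and $Y$ all targets are zero, except that $M_{Y2}=\mu$ in the exponential version.

**Lemma 3.5.** *Let $y_-$ be $0$ or $4/m$. In time polynomial in $N$ one can compute $y\in\{y_-,4\}^m$ such that*

$$\langle\rho_i,\psi_{ik}\rangle=M_{ik}+O(Q^{-10})\quad\text{for all }i,k,\tag{3.8}$$

*and*

$$y=y^\circ+\mu+\sum_{i,k}b_{ik}\psi_{ik}+\eta,\qquad b_{ik}=O(\mu),\qquad \max_J\Big|\sum_{j\le J}\eta_j\Big|=O(D^8).\tag{3.9}$$

**Proof.** *Step 1: real data.* Consider $y^*=y^\circ+\mu+\sum b_{ik}\psi_{ik}$. The exact moment conditions for $y^*$ form a linear system for the $b_{ik}$, with right sides $O(\mu)$. Its matrix is the Gram matrix of the $\psi_{ik}$. Up to an error $o(1)$ in the maximum row sum norm, this is block diagonal with fixed positive definite blocks. Hence the system has a solution with $b_{ik}=O(\mu)$.

The correction at site $i$ is at most $C\mu(1+|z_i|)^{10}g_i$ in modulus. Where $C\mu(1+|z_i|)^{10}\le\frac29$, it is dominated by $\varphi_i$. Elsewhere $|z_i|\ge D^{0.3}/C$, and it is $o(\mu/N)$. Together with Lemma 3.4 and the separation of the sites, this gives

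$$\mu/2\le y^*\le3 .$$

The construction uses elementary functions, sums of polynomial length and a well-conditioned linear system. So we can compute in polynomial time rationals $\tilde y_j$ with $|\tilde y_j-y^*(x_j)|\le Q^{-10}$.

*Step 2: two-valued data.* We use Güntürk's scheme [11] and include the estimates that we need. Put $K=D^2$ and

$$l_k=1+D^4k^2,\qquad d_k=\prod_{p\ne k}\frac{l_p}{l_p-l_k}\qquad(0\le k,p\le K).$$

The $d_k$ are the Lagrange weights for extrapolation from the points $l_k$ to 0. In particular $\sum d_k=1$. We have $d_0=\prod_{p\ge1}(1+D^{-4}p^{-2})=1+O(D^{-4})$. For $k\ge1$,

$$|d_k|\le\frac{d_0}{D^4k^2}\prod_{p\ge1,\,p\ne k}\frac{p^2}{|p^2-k^2|}=\frac{d_0}{D^4k^2}\cdot\frac{2\,(K!)^2}{(K-k)!\,(K+k)!}\le\frac{2d_0}{D^4k^2}.$$

Thus $\sum|d_k|=1+O(D^{-4})$.

Set $v_j=0$ for $j\le0$. For $j=1,\dots,m$, let $y_j$ be an element of $\{y_-,4\}$ nearest to

$$S_j=\tilde y_j+\sum_kd_kv_{j-l_k},$$

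and put $v_j=S_j-y_j$. This takes polynomial time in exact rational arithmetic.

Let $\bar y=(4+y_-)/2$ and $R=(4-y_-)/2$. Then $|\tilde y_j-\bar y|\le R-\mu/4$. If all earlier $v_j$ are bounded by $R$, then

$$|S_j-\bar y|\le R-\mu/4+R\,(1+O(D^{-4}))\le2R,$$

so $|v_j|\le R$. By induction, $|v_j|\le2$ for all $j$.

Put $\eta=y-y^*$. Since $\tilde y_j-y_j=v_j-\sum_kd_kv_{j-l_k}$, we have

$$\sum_{j\le J}(\tilde y_j-y_j)=\sum_kd_k\sum_{J-l_k<j\le J}v_j=O(D^8).$$

This proves (3.9).

Each $\psi=\psi_{ik}$ is $O(e^{-D^3})$ to the right of $L$. Therefore

$$\langle\tilde y-y,\psi\rangle=h\sum_{j=1}^mv_j\Big[\psi(x_j)-\sum_kd_k\psi(x_j+l_kh)\Big]+O(Q^{-10}).$$

The function $\psi$ is entire, and is bounded by $C$ within distance 1 of $[0,\infty)$. By Cauchy's estimate and the Lagrange remainder formula, each bracket is at most

$$C\prod_k(l_kh)\le C\,(2D^{-12})^{D^2}=O(Q^{-11})$$

in modulus. Thus $\langle\eta,\psi\rangle=O(Q^{-10})$, which proves (3.8). □

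We fit these data with

$$I=3n+2$$

components. This is one less than the number of sites.

Summation by parts in (3.9) gives $|\langle\eta,u\rangle|\le CD^8h\,(\max|u|+\operatorname{var}u)$, where $\operatorname{var}u$ is the total variation over the nodes. For $g\in\mathcal G$ the last factor is at most $3\max g\le3h^{-1/2}\|g\|$. Also $\|y^*-y^\circ\|=O(\mu\sqrt L+N\mu)=O(1/D)$. Hence

$$|\langle y-y^\circ,g\rangle|\le C\|g\|/D\qquad(g\in\mathcal G).\tag{3.10}$$

Moreover, $\rho_i$ is the sum of $y-y^\circ$ and functions belonging to other sites. The same summation by parts therefore shows that

$$\text{all derivatives of }\Lambda_i\text{ of order at most 6 are }O(\mu).\tag{3.11}$$

### 3.4. Location of the components

**Lemma 3.6.** *Every extended solution consists of one component $g_i(\theta_i)$ for each chain site and one component $g_Z(\theta_Z)$ with $Z\in\{X,Y\}$. All these parameters $\theta$ are $o(1)$.*

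**Proof.** *Step 1: one peak.* Put $\Gamma_i(g)=2\langle\varphi_i,g\rangle-\|g\|^2$. We claim that, for $g\in\mathcal G$,

$$\Gamma_i(g)\ge\beta_i^2-o(1)\quad\Longrightarrow\quad g=g_i(\theta)\text{ with }\theta=o(1).\tag{3.12}$$

Take any sequence of such sites and functions with $N\to\infty$. Translate $\xi_i$ to 0, and pass to a subsequence on which the type of site is fixed. Then $\|g\|$ is bounded and $\langle\varphi_i,g\rangle\ge\frac14$.

By the Cauchy–Schwarz inequality, the nodes in some fixed bounded interval contribute at least $\frac15$ to this inner product. The nodes where $g<1/M$ or $g>M$ contribute $O(1/M)$. So, for a fixed $M$, at least $1/(Ch)$ nodes of that interval satisfy $1/M\le g\le M$. Three of them have mutual distances bounded below. By Lemma 2.1, $\log g$ is a concave polynomial of degree at most two, and its coefficients are bounded.

Along a further subsequence the coefficients converge. Let $g_\infty$ be the limit function. Fatou's lemma, with the Cauchy–Schwarz inequality for the tails, shows that $g_\infty\in L^2$ and

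$$2\int\varphi_ig_\infty-\int g_\infty^2\ge\beta_i^2 .$$

Here $\varphi_i$ denotes the limiting peak. The integrals are over $\mathbb R$, or over $(0,\infty)$ at the exponential site.

At a chain site, $g_\infty$ is a normal function because it is square integrable, and Lemma 3.4 forces $g_\infty=g_i$. At $X$ and $Y$, the inequality says that $\int(\varphi_i-g_\infty)^2\le0$. This proves (3.12).

Now apply (3.12) to a maximizer of $\Gamma_i$ at a chain site, and replace sums by integrals. At $X$ and $Y$ use $\Gamma_i\le\|\varphi_i\|^2$. This gives

$$\max_{\mathcal G}\Gamma_i=\beta_i^2+O(Q^{-10}).\tag{3.13}$$

*Step 2: a component serves only one peak.* Let $x^*$ be a mode of $g\in\mathcal G$. By unimodality, $g(x)\le2\|g\|/\sqrt D$ at the nodes with $|x-x^*|\ge D/4$. The centres are at least $D$ apart, so at most one is closer than $D/2$ to $x^*$. At every other site, $\langle\varphi_i,g\rangle\le C\|g\|/\sqrt D$. With (3.10) we obtain

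$$\langle y,g\rangle\le\max_i\langle\varphi_i,g\rangle+CND^{-1/2}\|g\|.\tag{3.14}$$

*Step 3: counting.* Let $f$ be the sum of an extended solution. Rescaling a component $g$ cannot improve the fit. Hence $\|g\|^2\le\langle f,g\rangle=\langle y,g\rangle$, and $\|g\|\le C$ by (3.14).

Assign each component to a site attaining the maximum in (3.14). Let $f_i$ be the sum of the components assigned to $i$. By nonnegativity, $\|f\|^2\ge\sum\|f_i\|^2$. We compare $f$ with $f_0+g_X$, and use (3.10), (3.14) and $N^2D^{-1/2}=o(1)$. This gives

$$3n+1+\beta^2-o(1)\le2\langle y,f\rangle-\|f\|^2\le\sum_i\Gamma_i(f_i)+o(1).\tag{3.15}$$

An empty site contributes 0 to the sum. A site with one component obeys (3.13). Any other site contributes at most $\|\varphi_i\|^2\le\beta_i^2+\frac12$.

Suppose that $n_0$ sites are empty. Then $n_0\ge1$, and at most $n_0-1$ sites have several components. Since $\sum_i\beta_i^2=3n+1+2\beta^2$, inequality (3.15) yields

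$$\sum_{i\text{ empty}}\beta_i^2\le\beta^2+\frac{n_0-1}2+o(1).$$

As $\frac12<\beta^2<1$, we get $n_0=1$, and the empty site is $X$ or $Y$. Every other site has exactly one component. By (3.13) and (3.15), each of these components satisfies the hypothesis of (3.12). □

### 3.5. Expansion of the error

Consider any configuration of the form described in Lemma 3.6. Let $\Theta$ be the largest of its $|\theta_i|$, including $|\theta_Z|$. For the chain sites put

$$\Delta_i=g_i(\theta_i)-g_i,\qquad u_i=(\kappa_i^2+\alpha_i^2)^{1/2},\qquad t_i=s_i/\varepsilon_i .$$

Put $\nu_X=\nu$ and $\nu_Y=0$, and let

$$F_*=\|y-f_0\|^2-\beta^2,\qquad \Phi=(F-F_*)/E+H(0).$$

Minimizing $F$ is the same as minimizing $\Phi$.

**Lemma 3.7.** *(i) Every extended solution satisfies $\Theta\le Q^{-0.2}$ and*

$$\Phi\ge H(t)+\nu_Zt_{P_0}-Q^{-0.1}(1+|t|^2).$$

*(ii) If $|t|\le Q^{o(1)}$, all $u_i=0$ and $\theta_Z=0$, then, for either choice of $Z$,*

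$$\Phi\le H(t)+\nu_Zt_{P_0}+Q^{-0.1}.$$

**Proof.** All sums in this proof run over the chain. Expanding the square gives

$$F-F_*=\sum_iU_i+U_Z+2\sum_{i<j}\langle\Delta_i,\Delta_j\rangle+2\sum_i\langle\Delta_i,g_Z(\theta_Z)\rangle,\tag{3.16}$$

where

$$\begin{aligned}U_i&=\|\varphi_i-g_i(\theta_i)\|^2-\|\varphi_i-g_i\|^2+\Lambda_i(\theta_i)-\Lambda_i(0),\\ U_Z&=\|g_Z(\theta_Z)-g_Z\|^2+\Lambda_Z(\theta_Z)+\beta^2-\|g_Z\|^2 .\end{aligned}$$

*Step 1: single sites.* Up to $O(Q^{-10})$, the first two terms of $U_i$ equal

$$\kappa_i^2+2(1+\kappa_i)\big(1-V(\alpha_i,s_i)\big).$$

The derivatives of $\Lambda_i(0,\alpha,s)$ at the origin, up to order five, are fixed linear combinations of the moments (3.8). Those of odd order in $\alpha$ involve only odd moments. Taylor's formula and (3.11) give

$$\Lambda_i(\theta_i)=(1+\kappa_i)\,q_i(s_i)+o(\alpha_i^2+s_i^6)+O(Q^{-10}).$$

Next, $|\kappa_iq_i|\le\frac12\kappa_i^2+\frac12q_i^2$, and by (3.5),

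$$q_i(s_i)^2\le Q^{o(1)}E^2(1+t_i^8)\le Q^{-3}+Q^{-0.2}s_i^8 .$$

Lemma 3.4 now yields

$$U_i=q_i(s_i)+W_i+O(Q^{-3}),\qquad C^{-1}(u_i^2+s_i^6)\le W_i\le C(u_i^2+s_i^6).\tag{3.17}$$

The three first derivatives of $g_Z(\theta)$ at 0 are fixed independent combinations of $\psi_{Z0},\psi_{Z1},\psi_{Z2}$. Hence $\|g_Z(\theta_Z)-g_Z\|^2\ge|\theta_Z|^2/C$. By (3.8) and (3.11), $\Lambda_Z(\theta_Z)=o(|\theta_Z|^2)+O(Q^{-10})$, with an additional term $2\mu s_Y\ge0$ at the exponential site. Therefore

$$U_Z\ge|\theta_Z|^2/C-O(Q^{-10}),\qquad\text{and}\qquad U_Z=O(Q^{-10})\ \text{ if }\theta_Z=0.\tag{3.18}$$

*Step 2: the bound on $\Theta$.* We have

$$\langle\Delta_i,\Delta_j\rangle=\int_0^1\!\!\int_0^1\theta_i^{\mathsf T}\,(\partial_{\theta_i}\partial_{\theta_j}K_{ij})(\lambda\theta_i,\lambda'\theta_j)\,\theta_j\,d\lambda\,d\lambda'+O(Q^{-10}),\tag{3.19}$$

$$\langle\Delta_i,g_X(\theta_X)\rangle=\int_0^1\theta_i^{\mathsf T}\,(\partial_{\theta_i}K_{iX})(\lambda\theta_i,\theta_X)\,d\lambda+O(Q^{-10}).\tag{3.20}$$

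Also $\langle\Delta_i,g_Y(\theta_Y)\rangle=O(Q^{-10})$. Apply (3.3) and (3.7), and drop the nonnegative quartic terms of the $q_i$. Then (3.16) gives

$$F-F_*\ge\Theta^6/C-Q^{-0.9}\Theta^2-Q^{-1.3}\Theta-Q^{-2.9}.$$

If $\Theta>Q^{-0.2}$, the right side is at least $Q^{-1.2}/C$. But $F-F_*=O(Q^{-10})$ when all parameters vanish. So every extended solution has $\Theta\le Q^{-0.2}$. The configurations in (ii) satisfy this bound by (3.5). We assume it from now on.

*Step 3: pairs of sites.* Consider the term with $s_is_j$ in (3.19). For an edge, (3.3) and (3.4) show that it equals

$$E\,t_it_j+O\big(Q^{-0.2+o(1)}E\,|t|^2\big).$$

For any other pair it is $O(Q^{-0.2+o(1)}E|t|^2)$, because then $Q^{-\chi_{ij}}\varepsilon_i\varepsilon_j\le Q^{-1.9+o(1)}$.

The remaining terms of the integral in (3.19) are bounded by

$$Q^{-0.9}u_iu_j+Q^{-1.2}(u_i+u_j)|t|\le CQ^{-0.2}(u_i^2+u_j^2)+CQ^{-2.2}|t|^2 .$$

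For $i\ne P_0$, expression (3.20) is $O(Q^{-2.1})$. For $i=P_0$, by (3.3) and (3.6), it equals $\frac12E\nu t_{P_0}$ with an error of at most

$$Q^{-0.2}E|t|+Q^{-1.3}u_{P_0}+O(Q^{-10}).$$

Here $Q^{-1.3}u_{P_0}\le Q^{-0.2}u_{P_0}^2+Q^{-2.4}$.

We add these $O(N^2)$ estimates and use (3.1). The result is

$$\Phi=H(t)+\nu_Zt_{P_0}+E^{-1}\Big[U_Z+\sum_i\big(W_i+o(u_i^2)\big)\Big]+O\big(Q^{-0.15}(1+|t|^2)\big).$$

By (3.17) and (3.18), the square bracket is at least $-O(Q^{-10})$. This proves (i). In case (ii) it is at most $Q^{o(1)}\varepsilon_B^6=EQ^{-0.1075+o(1)}$, which proves (ii). □

**Lemma 3.8.** *Every extended solution has $Z=X$ if $\sigma^*=-1$, and $Z=Y$ if $\sigma^*=1$.*

**Proof.** Let $t^\circ$ minimize $H$. By Lemma 3.3, $|t^\circ|\le Q^{o(1)}$. Apply Lemma 3.7(ii) to $t^\circ$ with both choices of the last site. An extended solution then satisfies

$$\Phi\le H_{\min}+\min\{0,\nu t^\circ_{P_0}\}+Q^{-0.1}\le1 .$$

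Lemmas 3.7(i) and 3.3 give $H(t)\le1+o(1)(1+H(t))$. Hence $H(t)\le2$ and $|t|\le Q^{o(1)}$. Using Lemma 3.7(i) again, we obtain

$$H(t)+\nu_Zt_{P_0}\le H_{\min}+\min\{0,\nu t^\circ_{P_0}\}+Q^{-0.09}.\tag{3.21}$$

By (3.6), $\nu|t|+Q^{-0.09}=o(\omega)$. So $H(t)\le\omega(d^2+\frac12)$. Lemma 3.3 shows that both $t_{P_0}$ and $t^\circ_{P_0}$ equal $\sigma^*w_0+o(1)$.

Now use $H(t)\ge H_{\min}$ in (3.21) and divide by $\nu$:

$$(\nu_Z/\nu)\,\sigma^*w_0\le\min\{0,\sigma^*w_0\}+o(1).$$

Since $w_0\ge1$, this excludes $Z=Y$ when $\sigma^*=-1$, and excludes $Z=X$ when $\sigma^*=1$. □

### 3.6. Proof of Theorem 3.1

Use the exponential version of $Y$. An extended solution exists by Lemma 2.1.

If $\sigma^*=-1$, then $Z=X$. All components are normal functions, so the LSE exists.

If $\sigma^*=1$, every extended solution has $Z=Y$. Its residual is

$$y-f=\rho_Y+g_Y-g_Y(\theta_Y)-\sum_{\text{chain}}\Delta_i .$$

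By (3.8), (3.11) and $\Theta\le Q^{-0.2}$,

$$\frac{\partial F}{\partial s_Y}=2\langle y-f,\ x^2g_Y(\theta_Y)\rangle=2\mu+O(Q^{-0.2})>0 .$$

If $s_Y$ were positive, decreasing it would reduce the error. Thus $s_Y=0$, and this component is a nonzero exponential. No normal function agrees with it at three nodes. Hence the LSE does not exist.

Finally, divide the nodes by $h$. Multiply the data by $1/4$ if $y_-=0$, and by $m/4$ if $y_-=4/m$. We have produced in polynomial time an instance of the required form whose LSE exists exactly when $\sigma^*=-1$. Lemma 3.2 and the closure of $\mathrm P^{\mathrm{NP}}$ under complement give the hardness. If a problem that is both NP-hard and coNP-hard lies in NP or in coNP, then $\mathrm{NP}=\mathrm{coNP}$. This gives the statement on certificates. □

## 4. The initial approximation

Call an instance with nodes $1,\dots,m$ *regular* if it has an LSE and every LSE has all its location parameters in $[1,m]$. For a regular instance, the guess $a_i=(m+1)/2$ is wrong by less than $m/2$. The next theorem shows that no polynomial-time method can guarantee a smaller fraction of the range, unless $\mathrm P=\mathrm{NP}$.

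**Theorem 4.1.** *Fix $\epsilon>0$. Suppose that a polynomial-time algorithm, given any regular instance $(y,I)$ with $y\in\{0,1\}^m$, returns a number $\hat a$ such that*

$$\big|\hat a-\min_ia_i\big|\le\left(\tfrac12-\epsilon\right)m$$

*for some LSE. Then $\mathrm P=\mathrm{NP}$. The same holds for $y\in\{1,m\}^m$.*

**Proof.** Use the normal version of $Y$, with $N$ large in terms of $\epsilon$, and rescale as in Section 3.6. By Lemmas 2.1 and 3.6 the instance is regular.

By Lemma 3.8, in every LSE the leftmost component belongs to $Y$ if $\sigma^*=1$, and to $X$ if $\sigma^*=-1$. Therefore

$$\frac{\min_ia_i}{m}=\begin{cases}O(1/D),&\sigma^*=1,\\ 1-O(1/D),&\sigma^*=-1.\end{cases}$$

So $\hat a<m/2$ exactly when $\sigma^*=1$. The algorithm thus solves the problem of Lemma 3.2 in polynomial time. □

The theorem applies in particular to linearization followed by polynomially many gradient descent, Gauss–Newton or Levenberg–Marquardt steps, carried out with polynomial precision.

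## 5. Conclusions

When the number of components is part of the input, the existence theorem of [2] cannot be improved to an efficiently checkable necessary and sufficient condition unless $\mathrm P=\mathrm{NP}$. Allowing the condition to use a short witness, such as a trial parameter vector, does not help unless $\mathrm{NP}=\mathrm{coNP}$. Unless $\mathrm P=\mathrm{NP}$, no efficient initial approximation has an asymptotically better worst-case location error than the midpoint of the range. These conclusions hold in one dimension, for equally spaced nodes and two-valued data.

The results concern exact minimizers, with nonnegative weights whose sum is free. The two competing fits in our examples have exponentially close errors, so the theorems do not exclude efficient methods that return a nearly minimal error. They also do not apply to a fixed number of components, such as the three used for the loess data in [2]. In that case existence at equally spaced nodes is decidable in polynomial time by Proposition 2.2.
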